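# ASYMMETRIC COST APPROXIMATION: A NEARLY EXPONENTIAL LOWER BOUND FOR CYCLIC COORDINATE DESCENT ON CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost approximation framework admits approximating mappings that are not gradients, the classical example being the projected Gauss–Seidel method. We show that this asymmetry can destroy polynomial complexity. For every large $n$ we construct a nonnegative least squares problem in $n$ variables, with unit columns, a solution of norm at most one, and an optimality gap of at least $c/\log^8 n$ at the origin. Started there, cyclic coordinate descent needs $\exp(cn/\log^4 n)$ sweeps to halve the gap. This holds for every choice of relaxation factors in a fixed compact subinterval of $(0,2)$, on which $c$ depends. Random coordinate selection halves the expected gap with the work of $O(\log^8 n)$ sweeps. We prove a corresponding bound for unconstrained smooth convex functions. For a fixed affine approximation with large condition number $\chi$ and step lengths at most one, we prove a lower bound of $\exp(c\chi/\log\chi)$ iterations. Upper bounds for unit steps match these results up to logarithmic factors in the exponent.

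**Key words.** cost approximation, matrix splitting, coordinate descent, successive overrelaxation, nonnegative least squares, lower complexity bounds

**AMS subject classifications.** 90C25, 90C20, 90C60, 65K05

## 1. Introduction.

Let $f:\Re^n\to\Re$ be convex and continuously differentiable, and let $u:\Re^n\to\Re\cup\{+\infty\}$ be closed, proper, and convex. We study descent methods for

$$\text{[NDP]}\qquad \min_{x\in\Re^n}\ T(x):=f(x)+u(x),$$

which is assumed to have a solution $x^*$. For a sequence of iterates $\{x^t\}$ we write

$$\Delta_t:=T(x^t)-T(x^*),\qquad R:=\|x^0-x^*\|.$$

The *cost approximation* (CA) algorithm of Patriksson [Pat98] replaces $\nabla f$ by a monotone mapping $\Phi$ in each subproblem. Its distinguishing feature is that $\Phi$ need not be a gradient. This brings matrix splitting and Gauss–Seidel methods into the same theory as gradient projection. The global convergence result [Pat98, Thm. 4.4] treats the two kinds of mapping alike, and the rate result [Pat98, Thm. 4.6] is local. We ask whether the two kinds are also alike in global complexity.

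For a fixed symmetric affine mapping, the standard estimate is $\Delta_t=O(R^2/t)$ [BeT09]. An estimate of this type also holds for randomized coordinate descent [Nes12, LuX15].

Less is known for the cyclic order, whose use in quadratic programming goes back to Hildreth [Hil57] and Cryer [Cry71]. Convergence on convex quadratic programs with bounds was proved by Luo and Tseng [LuT91]. The rate is linear, with a factor that depends on error bound constants [LuT92, WaL14]; see [GlI26, Par27] for recent sharp one-sweep estimates. Bounds of order $1/t$ with constants polynomial in $n$ are given in [BeT13, SuH15, HWRL17], but they replace $R$ by a radius of the whole initial level set. Saha and Tewari [SaT13] retain $R$ under an isotonicity assumption. Worst cases have also been studied by performance estimation [KGHN25].

On the negative side, Sun and Ye [SuY21] showed that the cyclic order can lose a factor of order $n^2$ against the random order. Bolte and Pauwels [BoP22] gave a smooth convex example in which the Gauss–Seidel iterates do not converge. To our knowledge, these results leave open whether the cyclic method has a complexity polynomial in $n$, $R$, and the inverse accuracy.

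We show that it does not. Normalize the coordinate Lipschitz constants of $\nabla f$ to one, and let the relaxation factors lie in $[\delta,2-\delta]$ for a fixed $\delta>0$. For large $n$, Theorem 4.1 gives a nonnegative least squares problem with $R\le1$ on which

$$\Delta_t\ \ge\ \frac{c}{\log^8 n}\,(1+t)^{-C\log^4 n/n},\qquad 0\le t\le 2^n, \tag{1}$$

where $t$ counts sweeps and $c,C>0$ depend only on $\delta$. One problem serves for all such choices of relaxation factors, adaptive or not. Theorem 4.2 is a counterpart without constraints, and Theorem 4.3 shows that a single fixed asymmetric matrix can cause the same behavior. Theorem 4.4 shows that the exponent in (1) is of the right order up to the factor $\log^4n$.

The size of the prefactor in (1) is essential. Long halving times are easy to produce when $\Delta_0/R^2$ is very small, as in the two-variable example of [GlI26]. Here that ratio is only polylogarithmically small, so the problem is easy for gradient projection and for the random order.

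## 2. The algorithms.

**2.1. Cost approximation.** Given $x^t$ and a monotone mapping $\Phi^t$, the CA algorithm solves

$$[\mathrm{GE}_{\Phi^t}]\qquad \Phi^t(y^t)-\Phi^t(x^t)+\nabla f(x^t)+\partial u(y^t)\ni 0$$

and sets $x^{t+1}:=x^t+\ell_t(y^t-x^t)$. The Armijo, relaxation, and divergent series rules of [Pat98] (Rules A′, R, and D) all give $\ell_t\in[0,1]$. The *condition number* of $\Phi^t$ is its Lipschitz constant divided by its modulus of strong monotonicity.

**2.2. The cyclic method.** Suppose that $u(x)=\sum_i u_i(x_i)$ and that each partial derivative $\partial_if$ is 1-Lipschitz in the variable $x_i$. Let $\delta\in(0,1]$. A *sweep* performs the updates

$$\text{[CD]}\qquad x_i\leftarrow\arg\min_{\xi}\Big\{\partial_if(x)(\xi-x_i)+\frac{(\xi-x_i)^2}{2\omega_i^t}+u_i(\xi)\Big\}$$

for $i=1,\dots,n$ in this order, always at the current point $x$. The *relaxation factors* $\omega_i^t\in[\delta,2-\delta]$ are arbitrary. The point reached after $t$ sweeps is $x^t$.

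Our principal case is

$$\text{[NNLS]}\qquad \min_{x\ge0}\ \tfrac12\|Ax-b\|^2,$$

where the columns of $A$ have unit norm. Here [CD] is the projected SOR method for a symmetric monotone linear complementarity problem [CPS92]. The choice $\omega_i^t\equiv1$ gives exact coordinate minimization.

A sweep on [NNLS] is a unit CA step with $\Phi^t(x)=B^tx$, where $B^t$ is $\operatorname{diag}(1/\omega^t_i)$ plus the strictly lower triangular part of $A^{\mathrm T}A$. The symmetric part of $B^t$ is $\operatorname{diag}(1/\omega_i^t-1/2)+A^{\mathrm T}A/2$, so $\Phi^t$ is strongly monotone.

In the general case, the optimality condition for the $i$th update is $-\partial_if(x)-d_i/\omega_i^t\in\partial u_i(x_i+d_i)$, where $d_i$ is the change in $x_i$. The update therefore reduces $T$ by at least $(1/\omega_i^t-1/2)d_i^2$, and

$$T(x^t)-T(x^{t+1})\ \ge\ \frac{\delta}{4}\,\|x^{t+1}-x^t\|^2. \tag{2}$$

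**2.3. Conventions and outline.** Norms without a subscript are Euclidean, logarithms are natural, and $\xi_+:=\max\{\xi,0\}$. In sections 3 and 4, $c$ and $C$ denote positive absolute constants.

The construction makes one sweep act like a skew-symmetric matrix on the arguments of $K$ one-sided quadratic penalties, up to a small relative error. Such a motion nearly conserves the sum of the penalties. A suitable sign pattern passes this sum on to ever weaker penalties, and the gradient becomes exponentially small long before the objective does.

Several ingredients have precedents. The term $(\sum_i z_i)^2$ underlies the hard quadratic examples in [SuY21, LeW19]. Lemma 3.2(a) combines the Fourier description of triangular truncation, whose logarithmic growth is classical [KwP70], with a sampling argument familiar from work on approximate rank [ALSV13]. The recursion in Lemma 3.3 resembles the dynamics of Brown and von Neumann for symmetric games [BrN50]. A rate exponent of order $1/n$ also appears in the lower bound of Daskalakis and Pan for fictitious play [DaP14].

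Section 3 contains the lemmas, section 4 the theorems, and section 5 their consequences.

## 3. Preliminaries.

**3.1. Ordered matrices.**

DEFINITION 3.1 (ordered matrix). *A matrix $M=(M_{jk})_{j,k=0}^K$ is* ordered *if it is skew-symmetric and $1\le M_{jk}\le2$ whenever $j>k$.*

For an integer $K\ge3$, put

$$W:=-2\log\sin\frac1{32K},\qquad N:=\lceil 4W^2\log(4K)\rceil .$$

Then $W>1$, $W=O(\log K)$, and $N=O(\log^3K)$.

LEMMA 3.2 (representations of an ordered matrix).

(a) *There are real numbers $\phi_1,\dots,\phi_N$ such that the following matrix is ordered:*

$$M_{jk}:=\frac{W}{2N}\sum_{l=1}^N\sin\big((j-k)\phi_l\big),\qquad 0\le j,k\le K. \tag{3}$$

(b) *Let $m\ge4N$ and $\sigma:=(2W(N+1)/m)^{1/2}$. There are functions $\psi_0,\dots,\psi_K$ on $\{0,\dots,m\}$, vanishing at $0$ and $m$, such that the vectors $a_k,a_k'\in\Re^m$ with entries*

$$a_k(i):=\tfrac12[\psi_k(i)+\psi_k(i-1)],\qquad a_k'(i):=\psi_k(i)-\psi_k(i-1)$$

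*satisfy*

$$(a_j')^{\mathrm T}a_k=M_{jk},\qquad \|a_k'\|\le\sigma,\qquad |a_k(i)|\le\sqrt m\,\sigma,\qquad \|a_k\|\le m\sigma. \tag{4}$$

*Proof.* (a) For an integer $j\ge1$,

$$\cot(\phi/2)\sin(j\phi)=1+2\sum_{i=1}^{j-1}\cos(i\phi)+\cos(j\phi).$$

The integral of this function over $[0,\pi]$ is $\pi$. For $j\le K$, its values on $[0,1/(16K)]$ lie in $[0,2K]$.

The function $W^{-1}\cot(\phi/2)$ is a probability density on $[1/(16K),\pi]$. Under this density, the mean of $W\sin(j\phi)$ therefore lies in $[\pi-1/8,\pi]$ for $1\le j\le K$.

Draw $\phi_1,\dots,\phi_N$ independently from the density. By Hoeffding's inequality [Hoe63], the average of the numbers $W\sin(j\phi_l)$ differs from its mean by more than $3/4$ with probability at most

$$2\exp\big(-9N/(32W^2)\big)\le 1/(2K).$$

For some outcome, all $K$ averages thus lie in $[2,4]$. This proves (a).

(b) Put $\vartheta_l:=2\pi l/m\in(0,\pi/2]$ and $A_l^2:=W/(Nm\sin\vartheta_l)$. Define

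$$\psi_k(i):=\sum_{l=1}^N A_l\big[\cos(i\vartheta_l-k\phi_l)-\cos(k\phi_l)\big].$$

Then $\psi_k(0)=\psi_k(m)=0$, and

$$a_k'(i)=-\sum_l2A_l\sin(\vartheta_l/2)\sin\big((i-\tfrac12)\vartheta_l-k\phi_l\big),$$

$$a_k(i)=\sum_lA_l\cos(\vartheta_l/2)\cos\big((i-\tfrac12)\vartheta_l-k\phi_l\big)-\sum_lA_l\cos(k\phi_l).$$

Orthogonality of the discrete Fourier modes gives

$$(a_j')^{\mathrm T}a_k=\frac m2\sum_lA_l^2\sin\vartheta_l\,\sin\big((j-k)\phi_l\big)=M_{jk}$$

and

$$\|a_k'\|^2=\frac WN\sum_l\tan\frac{\vartheta_l}2\le\frac WN\sum_l\frac{4l}{m}=\sigma^2 .$$

Finally, $|\psi_k(i)|\le\sqrt m\,\|a_k'\|$, which yields the last two bounds in (4). □

**3.2. A nearly conservative recursion.** Given $\varepsilon\in(0,1]$, define

$$\varepsilon_k:=100^{-k}\varepsilon,\qquad F(h):=\frac12\sum_{k=1}^K\varepsilon_k^2(h_k)_+^2,\qquad h\in\Re^K. \tag{5}$$

For a sequence $\{h^t\}$ we write

$$F_t:=F(h^t),\qquad \gamma^t:=\nabla F(h^t)\ge0,\qquad \Gamma_t:=\sum_{k=1}^K\gamma_k^t .$$

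LEMMA 3.3 (slow decay). *Let $M$ be ordered and $0\le\nu\le1/20000$. Suppose that $h_j^0=M_{j0}$ for $1\le j\le K$, and that for all $t$,*

$$h_j^{t+1}=h_j^t+\lambda_t\Big(\sum_{k=1}^KM_{jk}\gamma_k^t+e_j^t\Big),\qquad \lambda_t\in[0,1],\quad |e_j^t|\le\nu\Gamma_t. \tag{6}$$

*Suppose also that $F_t\le F_0$ for all $t$. Then $F_0\ge\varepsilon_1^2/2$, and*

$$F_t\ge F_0\,(1+t)^{-6400\nu},\qquad 0\le t\le10^K.$$

*Proof.* Put $\theta:=6400\nu\le0.32$ and $E_t:=\sqrt{2F_t}$. Since $1\le h_j^0\le2$, we have $\varepsilon_1\le E_0\le3\varepsilon_1$. By (5),

$$h_k^t\le E_t/\varepsilon_k,\qquad \gamma_k^t\le\varepsilon_kE_t. \tag{7}$$

Introduce the accumulated quantities

$$I_0^t:=1,\qquad I_k^t:=\sum_{t'<t}\lambda_{t'}\gamma_k^{t'}\quad(1\le k\le K),\qquad S_t:=\sum_{k=0}^KI_k^t .$$

Thus $S_0=1$ and $S_{t+1}=S_t+\lambda_t\Gamma_t$. By (7), $\Gamma_t\le2\varepsilon_1E_0\le1$, so $S_t\le1+t$ and $S_{t+1}\le2S_t$. Summing (6) gives

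$$\Big|h_j^t-\sum_{k=0}^KM_{jk}I_k^t\Big|\le\nu S_t. \tag{8}$$

Call $j\in\{1,\dots,K\}$ *active* at time $t$ if $h_j^t>0$. We prove by induction on $t\le10^K$ that

$$\varepsilon_jS_t\le400E_t\qquad\text{for every } j \text{ active at time } t. \tag{9}$$

*Step 1.* We first show that (9) at time $t$ implies

$$F_{t+1}S_{t+1}^\theta\ge F_tS_t^\theta. \tag{10}$$

If no index is active, then $\Gamma_t=0$ and nothing changes. Otherwise let $j$ be the smallest active index. By (7) and (9),

$$\Gamma_t\le2\varepsilon_jE_t\le1600F_t/S_t .$$

Put $\xi:=\lambda_t\Gamma_t/S_t\in[0,1]$. The convexity of $F$ and the skew-symmetry of $M$ give

$$F_{t+1}\ge F_t+(\gamma^t)^{\mathrm T}(h^{t+1}-h^t)\ge F_t-\nu\lambda_t\Gamma_t^2\ge F_t(1-1600\nu\xi).$$

Moreover, $1-1600\nu\xi\ge e^{-3200\nu\xi}\ge(1+\xi)^{-\theta}$. Since $1+\xi=S_{t+1}/S_t$, this proves (10).

*Step 2.* Assume (9) at all times before $t$. By Step 1,

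$$E_{t'}\le E_t\,(S_t/S_{t'})^{\theta/2},\qquad t'\le t. \tag{11}$$

Taking $t'=0$ gives $E_t\ge\varepsilon_1/S_t$. Also, $S_t\le2\cdot10^K$ gives $\varepsilon_KS_t^2\le400\varepsilon_1$. Hence (9) holds for $j=K$.

Now let $j<K$ be active at time $t$. Put $P:=\sum_{k<j}I_k^t$ and $Q:=\sum_{k>j}I_k^t$. Since $M$ is ordered, (8) yields

$$0<h_j^t\le2P-Q+\nu S_t,\qquad h_{j+1}^t\ge S_t-3Q-\nu S_t .$$

Eliminating $Q$ and using (7), we obtain

$$S_t\le\frac{100E_t}{\varepsilon_j}+6P+4\nu S_t. \tag{12}$$

There is a time $t'\le t$ such that

$$P\le2S_{t'},\qquad \varepsilon_jS_{t'}\le4E_{t'}. \tag{13}$$

Indeed, if no index in $\{1,\dots,j-1\}$ was active before time $t$, then $P=1$ and $t'=0$ will do. Otherwise let $t'<t$ be the last time at which such an index $i$ was active. Then $P\le S_{t'+1}\le2S_{t'}$. The second inequality in (13) follows from (9) at time $t'$ and $\varepsilon_i\ge100\varepsilon_j$.

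If $S_t\ge48S_{t'}$, then $6P\le S_t/4$, and (12) gives $\varepsilon_jS_t\le200E_t$. If $S_t<48S_{t'}$, then (11) gives $E_{t'}\le48^{0.16}E_t\le2E_t$, and (13) gives

$$\varepsilon_jS_t\le192E_{t'}\le384E_t .$$

This completes the induction. By (10), $F_t\ge F_0S_t^{-\theta}\ge F_0(1+t)^{-\theta}$. □

**3.3. Analysis of a sweep.** We next realize (6) by coordinate steps. Take $M$, $m$, $\sigma$, and the vectors of Lemma 3.2. Let $\delta\in(0,1]$, and in (5) choose

$$\varepsilon:=\frac{\kappa}{m\sigma},\qquad\text{where }\ \kappa:=\frac{\delta^3}{100}. \tag{14}$$

Since $m\sigma\ge1$, we have $\varepsilon\le1$. For $z\in\Re^m$ put $r(z):=\sum_iz_i$ and $h_k(z):=a_k^{\mathrm T}z$, $1\le k\le K$. Consider the two objectives

$$G_1(z,s):=\frac12r(z)^2+\frac12\sum_{k=1}^K\big(\varepsilon_kh_k(z)+s_k\big)^2,\qquad s\in\Re^K_+,$$

$$G_2(z):=\frac12r(z)^2+F(h(z)).$$

Both vanish at the origin, and both are at least $F(h(z))$. The curvature of $G_1$ along $z_i$ is

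$$L_i:=1+\sum_{k=1}^K\varepsilon_k^2a_k(i)^2\in[1,\,1+1/m], \tag{15}$$

and that of $G_2$ lies between $1$ and $L_i$.

A *$\delta$-sweep* for $G\in\{G_1,G_2\}$ performs $z_i\leftarrow z_i-\tau\,\partial G/\partial z_i$ for $i=1,\dots,m$. In the case of $G_1$, it then performs $s_k\leftarrow(s_k-\tau\,\partial G/\partial s_k)_+$ for $k=1,\dots,K$. Each update may use its own $\tau\in[\delta,2-\delta]$.

LEMMA 3.4 (the effect of a sweep). *Assume that $(1-\delta)^m\le1/4$, and start from $z^0:=-a_0'$ and $s^0:=0$.*

(a) *We have $\|z^0\|\le\sigma$ and $h_j(z^0)=M_{j0}$. The initial value of either objective is $F(h(z^0))$.*

(b) *For either objective and any sequence of $\delta$-sweeps, $h^t:=h(z^t)$ satisfies (6) with $\lambda_t=1$ and $\nu=7\sigma^2/\delta^2$.*

*Proof.* (a) By (4), $\|z^0\|\le\sigma$ and $h_j(z^0)=-M_{0j}=M_{j0}>0$. Also, $r(z^0)=\psi_0(0)-\psi_0(m)=0$.

(b) Put $p_k:=\varepsilon_kh_k+s_k$ for $G_1$, and $p_k:=(\varepsilon_kh_k)_+$ for $G_2$. In both cases,

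$$\partial G/\partial z_i=r+\sum_k\varepsilon_kp_ka_k(i).$$

Let $v_k:=p_k-(\varepsilon_kh_k)_+$, which is zero for $G_2$. Let $r^t$ and $V_t$ be the values of $r$ and $\max_k|v_k|$ after $t$ sweeps. We prove inductively that

$$|r^t|\le4\sigma\Gamma_t/\delta,\qquad V_t\le\sigma\Gamma_t. \tag{16}$$

Both left-hand sides vanish at $t=0$. Assume (16), put $X:=\sigma\Gamma_t$, and consider the next sweep.

*Step 1: the partial derivatives.* Let $g_i$ and $\tau_i$ be the partial derivative and the step used for $z_i$, and let $g:=(g_1,\dots,g_m)$. Let $r_i$ be the value of $r$ after the update of $z_i$, with $r_0=r^t$.

By (4) and (14), throughout the sweep,

$$\varepsilon_k|h_k-h_k^t|\le2\varepsilon_k\|a_k\|\,\|g\|\le2\kappa\|g\|. \tag{17}$$

While $z$ is being updated, $p_k$ therefore differs from $(\varepsilon_kh_k^t)_+$ by at most $X+2\kappa\|g\|$. Since $\sum_k\varepsilon_k\|a_k\|\le\kappa$, we can write

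$$g_i=r_{i-1}+q_i+\zeta_i,\qquad q:=\sum_{k=1}^K\gamma_k^ta_k,\qquad \|\zeta\|\le\kappa\big(X+2\kappa\|g\|\big). \tag{18}$$

Extend $q$ and $\zeta$ by zero at the indices $0$ and $m+1$, and put

$$w_i:=(q_i+\zeta_i)-(q_{i-1}+\zeta_{i-1}),\qquad 1\le i\le m+1 .$$

The difference vector of the zero extension of $a_k$ is the average of $(a_k',0)$ and $(0,a_k')$. Hence $\|w\|\le X+2\|\zeta\|$.

Set $g_{m+1}:=r^{t+1}$. From $r_i=r_{i-1}-\tau_ig_i$ we get

$$g_1=r^t+w_1,\qquad g_{i+1}=(1-\tau_i)g_i+w_{i+1},\quad 1\le i\le m.$$

Because $|1-\tau_i|\le1-\delta$, it follows that

$$\delta\|g\|\le|r^t|+\|w\|,\qquad |r^{t+1}|\le(1-\delta)^m|r^t|+\|w\|/\delta. \tag{19}$$

The first inequality gives $\delta\|g\|\le(4/\delta+1+2\kappa)X+4\kappa^2\|g\|$. With $\kappa=\delta^3/100$, we obtain in turn

$$\|g\|\le\frac{6X}{\delta^2},\qquad 2\kappa\|g\|\le\frac{\delta X}{8},\qquad \|\zeta\|\le\frac X{50},\qquad \|w\|\le2X. \tag{20}$$

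The second inequality in (19) now gives $|r^{t+1}|\le3X/\delta$.

*Step 2: the variables $s_k$.* For $G_1$ we have $v_k=s_k-(-\varepsilon_kh_k)_+$. By (17) and (20), the updates of $z$ change $v_k$ by at most $\delta X/8$.

The update of $s_k$ then multiplies $|v_k|$ by at most $1-\delta$. To see this, suppose first that $h_k\le0$. Then $v_k=p_k$, and its new value is $\max\{\varepsilon_kh_k,(1-\tau)v_k\}$, whose modulus is at most $|1-\tau||v_k|$. If $h_k>0$, then $v_k=s_k\ge0$, and its new value is $((1-\tau)v_k-\tau\varepsilon_kh_k)_+\le|1-\tau|v_k$. Consequently,

$$V_{t+1}\le(1-\delta)(1+\delta/8)X\le(1-\delta/2)X .$$

*Step 3: closing the induction.* By (17) and (20),

$$|\Gamma_{t+1}-\Gamma_t|\le\frac{\delta X}{8}\sum_k\varepsilon_k\le\frac{\delta\,\varepsilon\sigma}{8}\,\Gamma_t\le\frac\delta4\,\Gamma_t .$$

Thus $\sigma\Gamma_{t+1}\ge(1-\delta/4)X\ge3X/4$. Together with Steps 1 and 2, this gives (16) at time $t+1$.

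*Step 4: summation by parts.* For each $i$,

$$a_j(i)(r_i-r_{i-1})+a_j'(i)\,\frac{r_i+r_{i-1}}2=\psi_j(i)r_i-\psi_j(i-1)r_{i-1}.$$

The right-hand sides sum to zero. By (18), $(r_i+r_{i-1})/2=(1-\tau_i/2)g_i-q_i-\zeta_i$. Since $z_i$ changes by $r_i-r_{i-1}$, we conclude that

$$h_j^{t+1}-h_j^t=(a_j')^{\mathrm T}q+\sum_{i=1}^ma_j'(i)\big[\zeta_i-(1-\tau_i/2)g_i\big].$$

By (4), the first term equals $\sum_kM_{jk}\gamma_k^t$. By (20), the modulus of the second is at most $\sigma(\|\zeta\|+\|g\|)\le7\sigma^2\Gamma_t/\delta^2$. □

*Remark 3.1.* With $\tau_i=1$, and with $\zeta$ neglected, the change in $z_i$ is $q_{i-1}-q_i$ for $i\ge2$. A sweep thus applies a backward difference to the gradient of the penalty. On slowly varying vectors this operator is nearly skew-symmetric, which is why Lemma 3.2 uses only a few low Fourier modes.

**3.4. An upper estimate for descent sequences.** The last lemma serves only to show that the lower bounds are nearly sharp. Its hypotheses are the sufficient decrease and relative error conditions of [ABS13].

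LEMMA 3.5 (decay in terms of the initial distance). *Let $0<\Delta_0<\infty$ and $d^t:=x^{t+1}-x^t$. Suppose that for some $\alpha,\beta>0$ and all $t$,*

$$\Delta_t-\Delta_{t+1}\ge\alpha\|d^t\|^2,\qquad \operatorname{dist}\big(0,\partial T(x^{t+1})\big)\le\alpha\beta\|d^t\|.$$

*Then $\Delta_t\le\Delta_0(1+t/t_0)^{-1/(3+2\beta)}$, where $t_0:=(1+\beta)(1+\alpha R^2/\Delta_0)$.*

*Proof.* It suffices to consider indices with $\Delta_{t+1}>0$. Put

$$D_t:=\Delta_t-\Delta_{t+1},\qquad U_t:=R+\sqrt{\Delta_0/\alpha}+\sum_{t'<t}\|d^{t'}\|.$$

Since $\|d^t\|\le\sqrt{D_t/\alpha}\le\sqrt{\Delta_0/\alpha}$, both $\|x^{t+1}-x^*\|$ and $\sqrt{D_t/\alpha}$ are at most $U_t$. By convexity,

$$\Delta_t\le D_t+\alpha\beta\|d^t\|U_t\le(1+\beta)\sqrt{\alpha D_t}\,U_t. \tag{21}$$

Multiplying by $\|d^t\|$ gives $\Delta_t\|d^t\|\le(1+\beta)D_tU_t$. Therefore

$$U_{t+1}/U_t\le1+(1+\beta)D_t/\Delta_t\le(\Delta_t/\Delta_{t+1})^{1+\beta}.$$

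With $\xi_t:=\Delta_t/\Delta_0$, this yields $U_t\le U_0\xi_t^{-1-\beta}$. Insert this bound in (21), and use $\alpha U_0^2\le2(\alpha R^2+\Delta_0)$. With $p:=3+2\beta$, the result is

$$\xi_t-\xi_{t+1}\ge\frac{\xi_t^{p+1}}{2(1+\beta)t_0}.$$

The convexity of $\xi\mapsto\xi^{-p}$ now gives $\xi_{t+1}^{-p}-\xi_t^{-p}\ge1/t_0$. Summation completes the proof. □

## 4. Complexity results.

**4.1. Quadratic programs.**

THEOREM 4.1 (lower bound for nonnegative least squares). *There are absolute constants $c,C>0$ with the following property. Let $\delta\in(0,1]$ and $n\ge3$ satisfy*

$$\theta:=\frac{C\log^4n}{\delta^2n}\le1 .$$

*Then there is an instance of* [NNLS] *in $n$ variables, with unit columns, optimal value zero, and a solution with $\|x^*\|\le1$, such that the following hold for $x^0=0$.*

(a) *$\Delta_0\ge c\,\delta^6/\log^8n$.*

(b) *For every choice of relaxation factors $\omega_i^t\in[\delta,2-\delta]$, the method* [CD] *satisfies*

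$$\Delta_t\ge\Delta_0\,(1+t)^{-\theta},\qquad 0\le t\le2^n .$$

*In particular, at least $2^{1/\theta}-1$ sweeps are needed to reach $\Delta_t\le\Delta_0/2$.*

*Proof.* Let $m:=\lfloor n/3\rfloor$ and $K:=n-2m$. Then $K\ge n/3$, so $10^K\ge2^n$. We use the construction of section 3.3 with $\delta/2$ in place of $\delta$. Thus

$$m\sigma^2=2W(N+1)=O(\log^4n),\qquad \nu=28\sigma^2/\delta^2 .$$

If $C\ge1$ is large enough, then $\theta\le1$ implies all of

$$K\ge3,\qquad m\ge4N,\qquad (1-\delta/2)^m\le\tfrac14,\qquad \nu\le\tfrac1{20000},\qquad 6400\nu\le\theta .$$

*The instance.* For $x\in\Re^n_+$, substitute

$$z_i:=z_i^0+\frac{x_{2i-1}-x_{2i}}{\sqrt{L_i}}\quad(1\le i\le m),\qquad s_k:=x_{2m+k}\quad(1\le k\le K)$$

in $G_1$. The result has the form $\frac12\|Ax-b\|^2$, and by (15) every column of $A$ has unit norm. The point $x=0$ corresponds to $(z^0,s^0)$. Splitting the numbers $-\sqrt{L_i}\,z_i^0$ into positive and negative parts gives a point $x^*\ge0$ that corresponds to $(z,s)=(0,0)$. It has objective value zero and satisfies $\|x^*\|\le\sqrt2\,\sigma$.

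*The sweeps.* Consider the consecutive updates of $x_{2i-1}$ and $x_{2i}$. Let $\rho$ be the current partial derivative with respect to $x_{2i-1}$. The partial derivative with respect to $x_{2i}$ is $-\rho$.

An update with relaxation factor $\omega$ multiplies $\rho$ by a number between $1-\omega$ and $1$, so it does not increase $|\rho|$. The multiplier equals $1-\omega$ if the updated variable increases, since the projection is then inactive. There are three cases.

- If $\rho\le0$ initially, the first update multiplies $\rho$ by $1-\omega$.
- If $\rho>0$ initially and $\rho\le0$ after the first update, the first multiplier lies in $[1-\omega,0]$.
- If $\rho>0$ both before and after the first update, the second update multiplies $\rho$ by $1-\omega$.

In each case, the two updates together multiply $\rho$ by $1-\omega'$ for some $\omega'\in[\delta,2-\delta]$. They therefore change $z_i$ by $-(\omega'/L_i)\,\partial G_1/\partial z_i$, and $\omega'/L_i\in[\delta/2,2-\delta/2]$. Hence every sweep of [CD] is a $(\delta/2)$-sweep for $G_1$.

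*The estimate.* By Lemma 3.4, the recursion (6) holds. By (2) and Lemma 3.4(a), $F_t\le\Delta_t\le\Delta_0=F_0$. Lemma 3.3 now gives (b), together with $\Delta_0\ge\varepsilon_1^2/2$.

Finally, divide $b$ by $\sqrt2\,\sigma$. This divides $x^*$ and all iterates by the same number, so (b) is preserved and $\|x^*\|\le1$. By (14), the new initial gap is at least

$$\frac{\varepsilon_1^2}{4\sigma^2}=\frac{\kappa^2}{4\cdot10^4\,(m\sigma^2)^2}\ge\frac{c\,\delta^6}{\log^8n}.$$

The last assertion of the theorem follows from (b) and $1/\theta\le n$. □

*Remark 4.1.* Nonuniqueness of the solution is not the cause. Append the rows of $\sqrt\eta\,I$ to $A$, divide the resulting matrix by $\sqrt{1+\eta}$, and redefine $b$ so that $Ax^*=b$. The columns still have unit norm, and $x^*$ is now the only solution. The first $2^n$ sweeps depend continuously on $\eta$ and on the relaxation factors, which range over a compact set. For small $\eta>0$, (a) and (b) therefore persist with their right-hand sides halved.

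**4.2. Unconstrained problems.** Without the variables $s_k$, the number $K$ of penalties may exceed the dimension.

THEOREM 4.2 (lower bound for smooth convex functions). *There are absolute constants $c,C>0$ with the following property. Let $\delta\in(0,1]$ and integers $n\ge1$, $K\ge3$ satisfy $\theta:=C\log^4K/(\delta^2n)\le1$. Then there are a convex, piecewise quadratic $f\in C^1(\Re^n)$ with minimum $f(0)=0$, and a point $x^0$ with $\|x^0\|\le1$, such that the following hold.*

(a) *On every coordinate line, $f$ has a 1-Lipschitz derivative and is strongly convex with modulus $n/(n+1)$.*

(b) *$f(x^0)\ge c\,\delta^6/\log^8K$.*

(c) *With $u=0$ and any relaxation factors in $[\delta,2-\delta]$, the method* [CD] *satisfies $f(x^t)\ge f(x^0)(1+t)^{-\theta}$ for $0\le t\le10^K$.*

*Proof.* Use section 3.3 with $m:=n$ and with $\delta/2$ in place of $\delta$. As before, a large $C$ ensures the numerical hypotheses of the lemmas and $6400\nu\le\theta$.

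Put $x_i:=\sqrt{L_i}\,z_i$ and $f(x):=G_2(z)$. Part (a) follows from (15). An update of [CD] changes $z_i$ by $-(\omega_i^t/L_i)\,\partial G_2/\partial z_i$, so each sweep is a $(\delta/2)$-sweep. Inequality (2) and Lemmas 3.3 and 3.4 give (c).

Since $f$ is positively homogeneous of degree two, we may divide the starting point by $\sqrt2\,\sigma$. Then $\|x^0\|\le1$, and (b) follows as in Theorem 4.1. □

**4.3. A fixed affine approximation.** The next result involves no coordinate structure.

THEOREM 4.3 (lower bound in the condition number). *There are absolute constants $c,C,\chi_0>0$ such that for every $\chi\ge\chi_0$ there exist, in dimension $O(\log^3\chi)$,*

- *a matrix $B$ with $x^{\mathrm T}Bx=\|x\|^2$ and $\|Bx\|=\chi\|x\|$ for all $x$,*
- *a convex function $f$ with 1-Lipschitz gradient and minimum $f(0)=0$, and*
- *a point $x^0$ with $\|x^0\|=1$ and $f(x^0)\ge c/\log^2\chi$,*

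*for which the CA algorithm with $u=0$, $\Phi^t(x)=Bx$, and any step lengths $\ell_t\in[0,1]$ satisfies*

$$f(x^t)\ge f(x^0)\,(1+t)^{-C(\log\chi)/\chi},\qquad 0\le t\le10^{\chi}.$$

*Proof.* Let $K:=\lceil\chi\rceil$ and $\mu:=\sqrt{\chi^2-1}$, and take the numbers $\phi_l$ of Lemma 3.2(a). Identify $\Re^{2N}$ with $\mathbb C^N$, and let $J$ be multiplication by the imaginary unit $\mathrm i$. Define

$$B:=I+\mu J,\qquad a_k:=\sqrt{\frac W{2N}}\,\big(e^{\mathrm ik\phi_l}\big)_{l=1}^N,\quad 0\le k\le K .$$

Then $B$ has the stated properties, and $B^{-1}=(I-\mu J)/\chi^2$. In the real inner product, $\|a_k\|^2=W/2$, and $a_j^{\mathrm T}Ja_k=M_{jk}$ by (3).

Take $\varepsilon:=W^{-1/2}$ in (5). Put $h_k(x):=a_k^{\mathrm T}x$, $f(x):=F(h(x))$, and $x^0:=Ja_0$, so that $h_j(x^0)=M_{j0}$. The gradient of $f$ has Lipschitz constant at most $\sum_k\varepsilon_k^2W/2\le1$.

The search direction is $d^t=-B^{-1}\sum_k\gamma_k^ta_k$. Since $\nabla f(x^t)^{\mathrm T}d^t=-\|d^t\|^2$, no step length in $[0,1]$ increases $f$. Moreover,

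$$h_j^{t+1}-h_j^t=\frac{\ell_t\mu}{\chi^2}\Big(\sum_kM_{jk}\gamma_k^t-\frac1\mu\sum_ka_j^{\mathrm T}a_k\,\gamma_k^t\Big).$$

This is (6) with $\nu=W/(2\mu)=O((\log\chi)/\chi)$. For large $\chi$, Lemma 3.3 gives the claimed decay bound, as well as

$$f(x^0)\ge\varepsilon_1^2/2=\|x^0\|^2/(10^4W^2).$$

By homogeneity, we may normalize $x^0$. □

**4.4. Upper bounds.**

THEOREM 4.4 (near sharpness). *Consider any instance of* [NDP] *with $0<\Delta_0<\infty$.*

(a) *Under the assumptions of section 2.2, the method* [CD] *satisfies*

$$\Delta_t\le\Delta_0\,(1+t/t_0)^{-\delta^2/(19n)},\qquad t_0:=9n\delta^{-2}(1+R^2/\Delta_0).$$

(b) *Let $\nabla f$ be 1-Lipschitz, and let each $\Phi^t$ be $\chi$-Lipschitz and strongly monotone with modulus one. Then the CA algorithm with unit steps satisfies*

$$\Delta_t\le\Delta_0\,(1+t/t_0)^{-1/(4\chi+7)},\qquad t_0:=(2\chi+3)(1+R^2/\Delta_0).$$

*Proof.* (a) We have $|\partial_if(x)-\partial_if(x')|\le\|x-x'\|_1$ for all $x,x'$. For $f\in C^2$, this holds because a positive semidefinite matrix with diagonal entries at most one has all its entries in $[-1,1]$. The general case follows by mollification.

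Let $d:=x^{t+1}-x^t$, and let $x^{t,i}$ be the point just before the $i$th update. The vector with entries

$$\partial_if(x^{t+1})-\partial_if(x^{t,i})-d_i/\omega_i^t$$

belongs to $\partial T(x^{t+1})$, and its norm is at most $(n+1/\delta)\|d\|$. By (2), Lemma 3.5 applies with $\alpha=\delta/4$ and $\beta=8n/\delta^2$.

(b) The subproblem, the convexity of $u$, and the Lipschitz continuity of $\nabla f$ give $\Delta_t-\Delta_{t+1}\ge\frac12\|d\|^2$. They also show that

$$\nabla f(x^{t+1})-\nabla f(x^t)-\Phi^t(x^{t+1})+\Phi^t(x^t)\in\partial T(x^{t+1}),$$

and this vector has norm at most $(\chi+1)\|d\|$. Apply Lemma 3.5 with $\alpha=1/2$ and $\beta=2\chi+2$. □

For fixed $\delta$, consider the problems on which $R^2/\Delta_0\le n$. By Theorems 4.1 and 4.4, the worst-case number of sweeps needed to halve the gap on this class lies between $\exp(\Omega(n/\log^4n))$ and $\exp(O(n))$.

## 5. Applications of the complexity analysis.

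**5.1. Comparisons with existing results.** In this section $\delta$ is fixed.

**Application 1 (the level set radius).** Suppose that, for some fixed $p>0$ and some choice of factors in $[\delta,2-\delta]$, the bound

$$\Delta_t\le P(n)\,R^2/t^{p},\qquad t\ge1, \tag{22}$$

holds for [CD] on all instances of [NNLS] in $n$ variables. Theorem 4.1 shows that after $2^n$ sweeps the gap can still be as large as $\exp(-O(\log^4n))$. Hence

$$P(n)\ge2^{(p-o(1))n}.$$

If (22) is required for all smooth convex functions as in section 2.2, more is true. In Theorem 4.2, take the largest $K$ with $\theta\le\min\{1,p/2\}$, and take $t=10^K$. For large $n$ this gives

$$P(n)\ge\exp\big(\exp(c'n^{1/4})\big),$$

with $c'>0$ depending on $p$ and $\delta$. Thus, for steps based on the coordinate Lipschitz constants, the level set radius in the polynomial bounds of [BeT13, SuH15, HWRL17] cannot be replaced by the initial distance.

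**Application 2 (cyclic and random orders).** Let the coordinate in [CD] be drawn uniformly and independently at each update, with relaxation factor one. By [LuX15, Thm. 1], the expected gap after $nt$ updates is at most

$$(R^2/2+\Delta_0)/(1+t).$$

On the instance of Theorem 4.1, the random order therefore halves the expected gap with the work of $O(\log^8n)$ sweeps. The cyclic order needs $\exp(\Omega(n/\log^4n))$ sweeps. The separation in [SuY21], for unconstrained quadratics, is a factor of order $n^2$.

**Application 3 (nonlinear Gauss–Seidel and SOR).** By Theorem 4.2(a), exact minimization along a coordinate is an update of [CD] with a factor in $[1,1+1/n]$. For large $n$, relaxing that update by a factor in $[\delta,2-\delta]$ gives a factor in $[\delta/2,2-\delta/2]$. Theorem 4.2, with $K=n$ and with $\delta/2$ in place of $\delta$, thus gives a halving time of $\exp(\Omega(n/\log^4n))$ for these methods as well. This happens although every coordinate subproblem has condition number at most $1+1/n$.

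**Application 4 (symmetric and asymmetric approximations).** Let $B$ be symmetric with eigenvalues in $[1,\chi]$, and let $\nabla f$ be 1-Lipschitz. The CA algorithm with $\Phi^t(x)=Bx$ and unit steps is the proximal gradient method in the metric of $B$. Hence $\Delta_t\le\chi R^2/(2t)$ [BeT09, Thm. 3.1].

On the function of Theorem 4.3, every such matrix halves the gap in $O(\chi\log^2\chi)$ iterations. The asymmetric matrix of that theorem obeys the same monotonicity and Lipschitz bounds, yet it needs $\exp(\Omega(\chi/\log\chi))$ iterations under each of Rules A′, R, and D. These two bounds are all that [Pat98, Thm. 4.4] requires of the mappings. They do not yield a complexity polynomial in $\chi$.

**5.2. Concluding remarks.** Gradient and nongradient cost approximations share a convergence theory, but their worst-case complexities in terms of the initial distance differ by a nearly exponential factor. The difference already appears for the projected Gauss–Seidel method on convex quadratic programs.

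The lower bounds are asymptotic, and their constants are large. The instances are built for a known, fixed order of the coordinates. We have proved nothing for reshuffled or symmetric sweeps, for relaxation factors as small as $1/n$ or tending to two, or for the unrestricted line search (Rule E) along the CA direction. Whether the logarithmic factors in Theorems 4.1 and 4.3 can be removed remains open.

## REFERENCES

[ALSV13] N. Alon, T. Lee, A. Shraibman, and S. Vempala, *The approximate rank of a matrix and its algorithmic applications*, in Proc. 45th ACM Symposium on Theory of Computing, 2013, pp. 675–684.

[ABS13] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137 (2013), pp. 91–129.

[BeT09] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

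[BeT13] A. Beck and L. Tetruashvili, *On the convergence of block coordinate descent type methods*, SIAM J. Optim., 23 (2013), pp. 2037–2060.

[BoP22] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022), pp. 553–603.

[BrN50] G. W. Brown and J. von Neumann, *Solutions of games by differential equations*, in Contributions to the Theory of Games I, Princeton University Press, Princeton, NJ, 1950, pp. 73–79.

[CPS92] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, San Diego, CA, 1992.

[Cry71] C. W. Cryer, *The solution of a quadratic programming problem using systematic overrelaxation*, SIAM J. Control, 9 (1971), pp. 385–392.

[DaP14] C. Daskalakis and Q. Pan, *A counter-example to Karlin's strong conjecture for fictitious play*, in Proc. 55th IEEE Symposium on Foundations of Computer Science, 2014, pp. 11–20.

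[GlI26] E. Gladin and E. Ibodova, *Boundary geometry and global rates of cyclic coordinate descent for SVM duals*, preprint, arXiv:2609.39240.

[Hil57] C. Hildreth, *A quadratic programming procedure*, Naval Res. Logist. Quart., 4 (1957), pp. 79–85.

[Hoe63] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[HWRL17] M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo, *Iteration complexity analysis of block coordinate descent methods*, Math. Program., 163 (2017), pp. 85–114.

[KGHN25] Y. Kamri, F. Glineur, J. M. Hendrickx, and I. Necoara, *On the worst-case analysis of cyclic block coordinate descent type algorithms*, preprint, arXiv:2507.16675.

[KwP70] S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math., 34 (1970), pp. 43–68.

[LeW19] C.-P. Lee and S. J. Wright, *Random permutations fix a worst case for cyclic coordinate descent*, IMA J. Numer. Anal., 39 (2019), pp. 1246–1275.

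[LuX15] Z. Lu and L. Xiao, *On the complexity analysis of randomized block-coordinate descent methods*, Math. Program., 152 (2015), pp. 615–642.

[LuT91] Z.-Q. Luo and P. Tseng, *On the convergence of a matrix splitting algorithm for the symmetric monotone linear complementarity problem*, SIAM J. Control Optim., 29 (1991), pp. 1037–1060.

[LuT92] Z.-Q. Luo and P. Tseng, *On the convergence of the coordinate descent method for convex differentiable minimization*, J. Optim. Theory Appl., 72 (1992), pp. 7–35.

[Nes12] Yu. Nesterov, *Efficiency of coordinate descent methods on huge-scale optimization problems*, SIAM J. Optim., 22 (2012), pp. 341–362.

[Par27] J. Park, *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, preprint, arXiv:2612.49630.

[Pat98] M. Patriksson, *Cost approximation: A unified framework of descent algorithms for nonlinear programs*, SIAM J. Optim., 8 (1998), pp. 561–582.

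[SaT13] A. Saha and A. Tewari, *On the nonasymptotic convergence of cyclic coordinate descent methods*, SIAM J. Optim., 23 (2013), pp. 576–601.

[SuH15] R. Sun and M. Hong, *Improved iteration complexity bounds of cyclic block coordinate descent for convex problems*, in Advances in Neural Information Processing Systems 28, 2015.

[SuY21] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, Math. Program., 185 (2021), pp. 487–520.

[WaL14] P.-W. Wang and C.-J. Lin, *Iteration complexity of feasible descent methods for convex optimization*, J. Mach. Learn. Res., 15 (2014), pp. 1523–1548.
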